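\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The optimal rate and a sharp threshold for discretization in reproducing kernel Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chkifa, Dolbeault, Krieg and Ullrich showed that $n$ weighted points can preserve both the lower frame bound of $m$ functions and the upper frame bound of a family of effective dimension $M$, with errors that decay like $n^{-1/2}$. We show that for $n\ge m^2+2M^2$ the first error can be made zero and the second at most $(1+o(1))(M-1)/(n-m^2)$, as $n-m^2\to\infty$. The rate and the leading constant are optimal. We also locate the transition between the two rates: the order $(M-1)/n$ is attained from $(1+\delta)(m^2+M^2)$ points on, whereas the earlier bound has the optimal order between $2m$ and $(1-\delta)(m^2+M^2)$ points if $m+M$ is large. On finite domains, the points are found by a deterministic elimination procedure.
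\end{abstract}

\section{Introduction}
\label{sec:intro}

Many recent results on norm discretization and sampling recovery rest on the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}. Boutsidis, Drineas and Magdon-Ismail \cite{BDM} extended it to two families of functions, one for each frame bound. Chkifa, Dolbeault, Krieg and Ullrich \cite{CDKU} then allowed the second family to be infinite. In this paper, we improve the rate of convergence in their theorem and determine when such an improvement is possible.

Throughout, $(D,\mu)$ is a measure space, and $a=(a_1,\dots,a_m)^\top$ and $b=(b_1,b_2,\dots)^\top$ are families of complex square-integrable functions, the second one finite or countable. We put
\[
I=\int aa^*\,d\mu\qquad\text{and}\qquad J=\int bb^*\,d\mu,
\]
assume $0<\Tr(J)<\infty$, and let $M\ge1$ be any upper bound for the \emph{effective dimension} $\Tr(J)/\lambda_{\max}(J)$. For points $x_1,\dots,x_n\in D$, not necessarily distinct, and weights $w_1,\dots,w_n>0$, we write
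\[
G=\sum_{i=1}^n w_i\,a(x_i)a(x_i)^*\qquad\text{and}\qquad
\Gamma=\sum_{i=1}^n w_i\,b(x_i)b(x_i)^*.
\]
In this notation, the main result of \cite{CDKU} reads as follows.

\begin{prop}[\cite{CDKU}, Theorem 3]
\label{prop:CDKU}
If $I$ and $J$ are positive definite and $n\ge m$, then some $n$ points and positive weights satisfy
\[
\lambda_{\min}(G)\ge\bigg(1-\sqrt{\frac{m-1}{n}}\bigg)^2\lambda_{\min}(I)
\]
and
\[
\lambda_{\max}(\Gamma)\le\bigg(1+2\sqrt{\frac{M-1}{n}}+\frac{M-1}{n}\bigg)\lambda_{\max}(J).
\]
\end{prop}

The definiteness of $J$ is no restriction, since one can pass to the closure of its range. Our main result is that all square-root terms can be removed once $n$ is somewhat larger than $m^2+M^2$.

\begin{theorem}
\label{thm:main}
For each $1<t\le2$ there is a constant $C_t$, depending only on $t$, with the following property. If
\[
q:=n-m^2\ge tM^2,
\]
then there are points $x_1,\dots,x_n\in D$ and weights $w_1,\dots,w_n>0$ with
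\[
G=I\qquad\text{and}\qquad
\lambda_{\max}(\Gamma)\le\bigg(1+\gamma\,\frac{M-1}{n-m^2}\bigg)\lambda_{\max}(J),
\]
where
\[
\gamma=\frac{t}{2\sqrt{t-1}}+C_t\,q^{-1/32}.
\]
In particular, $\gamma=1+C_2\,q^{-1/32}$ is admissible for $q\ge2M^2$. If $q\ge400M^2$, one may also take $\gamma=18$.
\end{theorem}

We have not optimized the exponent $1/32$ or the explicit constants. For $m,M>1$, the explicit version already improves both bounds of Proposition~\ref{prop:CDKU} for every $n\ge 2m^2+400M^2$.

To discuss optimality, note that the weights can be rescaled, so only the ratio of the two frame bounds matters. Let $\kappa_n(m,M)$ be the infimum of all $\kappa$ with the following property. On every measure space, for every orthonormal family $a$ of at most $m$ functions and every $b$ of effective dimension at most $M$, some $n$ points and positive weights give
\[
G\succcurlyeq\Id\qquad\text{and}\qquad\lambda_{\max}(\Gamma)\le\kappa\,\lambda_{\max}(J).
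\]
Exactness is not required in this definition.

\begin{theorem}
\label{thm:sharp}
Fix $0<\delta<1$. The constants implied by $\asymp$ below depend only on $\delta$.
\begin{enumerate}[a)]
\item As $n\to\infty$, uniformly over all $m$ and $M$ with $n\ge(1+\delta)m^2+2M^2$,
\[
\kappa_n(m,M)=1+(1+o(1))\,\frac{M-1}{n-m^2}.
\]
\item If $n\ge(1+\delta)(m^2+M^2)$, then
\[
\kappa_n(m,M)-1\asymp\frac{M-1}{n}.
\]
\item If $2m\le n\le(1-\delta)(m^2+M^2)$ and $m+M\ge20/\delta$, then
\[
\kappa_n(m,M)-1\asymp\sqrt{\frac{m+M}{n}}+\frac Mn.
\]
\end{enumerate}
\end{theorem}

Thus, as $n$ crosses $m^2+M^2$, the optimal error drops from order $(m+M)^{-1/2}$ to at most order $(m+M)^{-1}$. We do not improve Proposition~\ref{prop:CDKU} below this threshold, and part~c) shows that in its range at most a constant factor of the error could be gained. We leave open the window $n=(1+o(1))(m^2+M^2)$, as well as the best leading constant for $M^2<q<2M^2$.

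\begin{remark}
\label{rem:d}
The proof of Theorem~\ref{thm:main} uses $a$ only through the $m^2$ real functions that make up the Hermitian matrix $aa^*$. The theorem therefore holds with $q=n-d$ and with $G=I$ replaced by the exact integration of any $d$ real integrable functions. For example, if $a$ spans the univariate polynomials of degree less than $m$, then $m^2$ can be replaced by $2m-1$.
\end{remark}

\begin{remark}[Comparison with earlier results]
If $b$ consists of $M$ orthonormal functions, Tchakaloff's theorem gives $G=I$ and $\Gamma=J$ with $m^2+M^2$ points. Theorem~\ref{thm:main} shows what remains of this when the dimension is replaced by the effective dimension. Sparsification under exact linear constraints was developed in finite dimension in \cite{JRT,LWZ,Fri}. These works give two-sided approximations. In our setting, a two-sided estimate for $\Gamma-J$ in operator norm cannot have a better rate than $n^{-1/2}$, see Example~\ref{ex:noise}.

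The closest lower bound is due to Bartel \cite{Bar}. He showed that two-sided discretization of an $m$-dimensional space with distortion $\eps$ needs of order $\min\{m^2,m/\eps^2\}$ points in the worst case. This corresponds to $b=a$. Related lower bounds are known for graphs \cite{ST} and for experimental design with equal weights \cite{NST}. Part~c) of Theorem~\ref{thm:sharp} allows arbitrary weights and unrelated $m$ and $M$, and it constrains each family from one side only.
\end{remark}

The reason for the faster rate is as follows. Only about $M$ eigenvalues of $J$ can be close to the largest one, and the corresponding block of $\Gamma$ can be steered by about $M^2$ linear equations. The block that couples it to the rest of the spectrum has an unavoidable error of order $n^{-1/2}$, but this error moves the top eigenvalue only to second order. We remove points one at a time and control the resulting Schur complement.

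Sections~\ref{sec:discretization} and~\ref{sec:sampling} contain the consequences for norm discretization and least squares. The two theorems are proved in Section~\ref{sec:proof}, and Section~\ref{sec:construction} describes the algorithm.

\section{Norm discretization}
\label{sec:discretization}

Let $H$ be a separable reproducing kernel Hilbert space of measurable functions on $D$, with kernel $K$. Write $\|\cdot\|_2$ for the norm of $L_2(D,\mu)$ and assume that
\begin{equation}
\label{eq:RKHS}
\Tr(K):=\int K(x,x)\,d\mu(x)<\infty
\qquad\text{and}\qquad
\lambda:=\sup_{\|g\|_H\le1}\|g\|_2^2>0 .
\end{equation}
In this section and the next, $\gamma=1+C_2(n-m^2)^{-1/32}$.

\begin{coro}
\label{cor:disc}
Let $V_m\subset L_2(D,\mu)$ have dimension $m$, let $H$ satisfy \eqref{eq:RKHS}, and let $n\ge m^2+2(\Tr(K)/\lambda)^2$. Then some $n$ points and positive weights satisfy
\[
\sum_{i=1}^n w_i|f(x_i)|^2=\|f\|_2^2\qquad\text{for all }f\in V_m
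\]
and
\[
\sum_{i=1}^n w_i|g(x_i)|^2\le\Big(\lambda+\gamma\,\frac{\Tr(K)-\lambda}{n-m^2}\Big)\|g\|_H^2
\qquad\text{for all }g\in H.
\]
\end{coro}

\begin{proof}
Take for $a$ an $L_2$-orthonormal basis of $V_m$ and for $b$ an orthonormal basis of $H$. Then $I=\Id$, $\Tr(J)=\Tr(K)$ and $\lambda_{\max}(J)=\lambda$. The two sums are the quadratic forms of $G$ and $\Gamma$ at the conjugated coefficient vectors of $f$ and $g$. Apply Theorem~\ref{thm:main} with $t=2$.
\end{proof}

We also obtain the number of points needed for a prescribed ratio of the frame bounds, for all $m$ and $M$.

\begin{coro}
For $0<\eps\le1$, the smallest $n$ with $\kappa_n(m,M)\le1+\eps$ is, up to absolute constants,
\[
\min\Big\{\frac{m+M}{\eps^2},\ m^2+M^2+\frac{M-1}{\eps}\Big\}.
\]
\end{coro}

\begin{proof}
The two upper bounds follow from Proposition~\ref{prop:CDKU} and Theorem~\ref{thm:main}. Conversely, let $\kappa_n(m,M)\le1+\eps$. Then $n\ge m$, and $n\ge(M-1)/\eps$ by Example~\ref{ex:noise}. If $m+M<40$ or $4n>m^2+M^2$, then $n$ is at least a constant times the second term of the minimum. Otherwise, apply Theorem~\ref{thm:sharp}\,c) with $\delta=1/2$ to $\kappa_{2n}\le\kappa_n$. It shows that $n$ is at least a constant times the first term.
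\end{proof}

\section{Sampling recovery}
\label{sec:sampling}

If $a$ is an orthonormal basis of $V_m$ and $G=\Id$, the weighted least squares approximation of $f$ from $V_m$ is the hyperinterpolant \cite{Slo}
\[
\tilde f=\sum_{j=1}^m\Big(\sum_{i=1}^n w_i\,f(x_i)\,\overline{a_j(x_i)}\Big)\,a_j .
\]
Let $V_m\subset H$, let $P_m$ be the $H$-orthogonal projection onto $V_m$, and let $H_m$ be its null space. Suppose that $H_m$ satisfies \eqref{eq:RKHS}, with kernel $K_m$ and constant $\lambda_m$. The argument of \cite[Corollary~10]{CDKU} now gives the following.

\begin{coro}
If $n\ge m^2+2(\Tr(K_m)/\lambda_m)^2$, there are $n$ points and positive weights such that, for all $f\in H$,
\[
\|f-\tilde f\|_2\le\bigg(\sqrt{\lambda_m}+\sqrt{\lambda_m+\gamma\,\frac{\Tr(K_m)-\lambda_m}{n-m^2}}\;\bigg)\|f-P_mf\|_H .
\]
\end{coro}

\begin{proof}
Use Corollary~\ref{cor:disc} for $V_m$ and $H_m$. With $g=f-P_mf$, we have $f-\tilde f=g-\tilde g$ and $\|g\|_2\le\sqrt{\lambda_m}\,\|g\|_H$. Moreover, $\|\tilde g\|_2^2=\sum_iw_i|\tilde g(x_i)|^2\le\sum_iw_i|g(x_i)|^2$, and the last sum is bounded by Corollary~\ref{cor:disc}.
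\end{proof}

This estimate concerns a fixed space $V_m$ and many samples. It does not change the order of the sampling numbers obtained in \cite{CDKU}, where $n$ is proportional to $m$.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}
\label{sec:proof}

\subsection{Recap on linear algebra and convexity}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$ for the operator, Frobenius and trace norms. Points and weights are identified with the measure $\nu=\sum_iw_i\delta_{x_i}$. Since points may be repeated, it suffices to find measures with at most $n$ atoms. A splitting $b=(u,v)$ induces blocks $\Gamma_u$, $\Gamma_v$ and $\Gamma_{vu}=\int vu^*d\nu$, and likewise for $J$. We use the following facts.

\begin{enumerate}[(i)]
\item\label{f:R} Richter--Tchakaloff theorem \cite[Theorem~1.24]{Sch}: for any $d$ real integrable functions on a measure space, some positive measure with at most $d$ atoms gives them the same integrals.
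\item\label{f:GT} Golden--Thompson inequality \cite[Section~IX.3]{Bha}: for Hermitian matrices, $\Tr(e^{A+B})\le\Tr(e^Ae^B)$.
\item\label{f:Schur} If $\Lambda\succ0$ and $\Gamma_v+\Lambda\preccurlyeq\Id$, then
\[
\lambda_{\max}(\Gamma)\le\max\big\{1,\ \lambda_{\max}(\Gamma_u+\Gamma_{vu}^*\Lambda^{-1}\Gamma_{vu})\big\}.
\]
This follows from $2\,\mathrm{Re}(z^*\Gamma_{vu}y)\le z^*\Lambda z+|\Lambda^{-1/2}\Gamma_{vu}y|^2$.
\item\label{f:low} If $u$ is scalar and $\Gamma_u>0$, then $\lambda_{\max}(\Gamma)\ge\Gamma_u+|\Gamma_{vu}|^2/\Gamma_u$. This is the first diagonal entry of the inequality $\Gamma^2\preccurlyeq\lambda_{\max}(\Gamma)\,\Gamma$.
\item\label{f:U} Urysohn's inequality \cite[Chapter~1]{Pis}: for a convex body $\mathcal K\subset\R^s$ and a standard Gaussian vector $\xi$, with an absolute constant $C$,
\[
\mathrm{vol}(\mathcal K)^{1/s}\le\frac Cs\,\E\sup_{y\in\mathcal K}\langle\xi,y\rangle .
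\]
\item\label{f:W} Let $W$ be a Hermitian $h\times h$ matrix with zero diagonal whose entries below the diagonal have independent standard Gaussian real and imaginary parts. Then $\E\|W\|\le C\sqrt h$, see \cite[Section~4.4]{Ver}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

We first pass to a finite domain.

\begin{lemma}
\label{lem:finite}
For every $\eps>0$, some finitely supported measure satisfies $G=I$, $\Tr(\Gamma)=\Tr(J)$ and $\lambda_{\max}(J)\le\lambda_{\max}(\Gamma)\le\lambda_{\max}(J)+\eps$.
\end{lemma}

\begin{proof}
Discard the null set where $|b|=\infty$. The unit sphere of $\ell_2$ is separable and $|b|^2$ is integrable. Hence there are a measurable partition $D_0,\dots,D_p$ of $D$ and unit vectors $z_1,\dots,z_p$ such that $\int_{D_0}|b|^2d\mu\le\eps$ and
\[
\big\|bb^*-|b|^2z_jz_j^*\big\|\le\eps|b|^2\qquad\text{on }D_j,\quad 1\le j\le p.
\]
Let $z$ be a unit eigenvector of $J$ for $\lambda_{\max}(J)$. On each $D_j$, apply \eqref{f:R} to the entries of $aa^*$ and to $|b|^2$ and $|z^*b|^2$, and add the resulting measures. Then $G=I$, $\Tr(\Gamma)=\Tr(J)$, $z^*\Gamma z=\lambda_{\max}(J)$ and $\|\Gamma-J\|\le2\eps(1+\Tr(J))$. It remains to rescale $\eps$.
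\end{proof}

The next lemma removes one point. It is a quantitative form of the elimination step in Carath\'eodory's theorem, in which the available dimensions are shared among several error terms. Choosing the coordinate that is cheapest to remove for a quadratic cost is the pruning rule of \cite{HS}.

\begin{lemma}
\label{lem:remove}
Let $w\in(0,\infty)^N$ and let $V$ be a subspace of $\R^N$. For $1\le j\le p$, let $[\,\cdot\,]_j$ be a seminorm on $\R^N$ whose square is a quadratic form, and let $\sigma_j,s_j>0$ satisfy
\[
\sum_{i=1}^Nw_i\,[e_i]_j\le\sigma_j\qquad\text{and}\qquad\sum_{j=1}^ps_j\le\dim V.
\]
Then there is $y\in V$ such that $w+y$ is nonnegative and has a zero entry, and $[y]_j\le\sigma_j/s_j$ for all $j$.
\end{lemma}

\begin{proof}
Put $[y]^2=\sum_j(s_j/\sigma_j)^2[y]_j^2$ and let $[\cdot,\cdot]$ be the associated bilinear form. Since $[e_i]\le\sum_j(s_j/\sigma_j)[e_i]_j$, we have
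\begin{equation}
\label{eq:budget}
\sum_iw_i[e_i]\le\dim V.
\end{equation}
It suffices to find $y\in V$ with $[y]\le1$ and $y_i\le-w_i$ for some $i$. Indeed, we then replace $y$ by $\tau y$, where $\tau\in(0,1]$ is maximal with $w+\tau y\ge0$.

If $[\,\cdot\,]$ vanishes at a nonzero vector of $V$, a multiple of that vector works. Otherwise, let $(y^{(l)})$ be an orthonormal basis of $V$ for $[\cdot,\cdot]$, and put
\[
z^{(i)}=\sum_ly_i^{(l)}y^{(l)}\in V,\qquad\text{so that}\quad z_i^{(i)}=[z^{(i)}]^2 .
\]
Then
\[
\dim V=\sum_l[y^{(l)},y^{(l)}]=\sum_i[e_i,z^{(i)}]\le\sum_i[e_i]\,[z^{(i)}].
\]
Comparing with \eqref{eq:budget}, we find an index $i$ with $[z^{(i)}]\ge w_i$. The vector $y=-z^{(i)}/[z^{(i)}]$ has the required properties.
\end{proof}

We now iterate this step. As in discrepancy walks, see for example \cite{LWZ}, linear equations cancel the first-order change of each quantity that we track. The largest eigenvalue is controlled by the trace-exponential potential used in \cite{WX} to derandomize matrix Chernoff bounds. Integrating a leading part exactly and paying only for the trace of the remainder also underlies the kernel quadrature of \cite{HOL}.

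\begin{prop}
\label{prop:elim}
Let $\mu$ be finitely supported, let $b$ have finitely many components, and assume $J\preccurlyeq\Id$ and $\Tr(J)\le M$. Let $u$ consist of $k\ge1$ components of $b$. Let $g$ be a finite family of functions with
\[
\int gu^*\,d\mu=0\qquad\text{and}\qquad\int|g|^2\,d\mu\le S,
\]
where $S>0$. For an integer $r\ge1$ and $0<\eta<1/3$, put
\[
\alpha=\frac{M}{\eta\sqrt r},\qquad
\zeta=\alpha\,\min\Big\{1,\Big(\frac{8(1+\alpha)}{M}+\frac1r\Big)^{1/4}\Big\},
\]
\[
\beta_1=\frac{\sqrt{1+\zeta}}{1-3\eta},\qquad
\beta_2=\sqrt{\frac{M\log(2k)}{\eta^2r}}.
\]
Given any $d$ real functions, there is a positive measure $\nu$ with at most $d+k^2+4+r$ atoms that gives them the same integrals as $\mu$ and satisfies
\[
\|\Gamma-J\|\le\zeta\qquad\text{and}\qquad
\lambda_{\max}(\Gamma_u+X^*X)\le1+(\beta_1+\beta_2)^2\,\frac Sr,
\]
where $X=\int gu^*\,d\nu$.
\end{prop}

\begin{proof}
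Put
\[
B=\frac{SM}{\eta^2r^2},\qquad\vartheta=\frac{\beta_2}{\beta_1+\beta_2},\qquad R=\frac{\vartheta}{B}.
\]
We start from $\nu=\mu$. To the current measure $\nu=\sum_iw_i\delta_{x_i}$, with distinct points and positive weights, we attach
\[
Z=\Gamma-J,\qquad P=\Gamma_u+X^*X-J_u,\qquad Y=\frac{e^{RP}}{\Tr(e^{RP})}.
\]
Initially, $Z=0$ and $P=0$. We maintain the integrals of the $d$ given functions, of $|b|^2$ and of $|g|^2$, as well as the bounds
\begin{equation}
\label{eq:inv}
\|Z\|_F\le\alpha\qquad\text{and}\qquad\|Z\|\le\zeta .
\end{equation}

\emph{One step.} Suppose that $\nu$ has $d+k^2+4+s$ atoms with $s>r$. Adding a real vector $y$ to the weights changes $\Gamma$ and $X$ by
\[
E=\sum_iy_i\,b(x_i)b(x_i)^*\qquad\text{and}\qquad Q=\sum_iy_i\,g(x_i)u(x_i)^*.
\]
Let $V$ be the space of all $y$ that preserve the $d+2$ integrals above and satisfy
\begin{equation}
\label{eq:constraints}
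\Tr(ZE)=0,\qquad\Tr(Z^3E)=0,\qquad E_u+X^*Q+Q^*X=0 .
\end{equation}
The last matrix is Hermitian of order $k$. There are thus $d+k^2+4$ real linear equations in total, and $\dim V\ge s$.

Consider the four seminorms $\|E\|_F$, $\|ZE\|_F$, $\|Q\|_F$ and $\|QY^{1/2}\|_F$ of $y$. By the Cauchy--Schwarz inequality and \eqref{eq:inv}, the corresponding sums in Lemma~\ref{lem:remove} satisfy
\begin{align*}
\int|b|^2\,d\nu&\le M,\\
\int|Zb|\,|b|\,d\nu&\le\sqrt{M\Tr(Z^2\Gamma)}\le\alpha\sqrt{M(1+\alpha)},\\
\int|g|\,|u|\,d\nu&\le\sqrt{SM},\\
\int|g|\,|Y^{1/2}u|\,d\nu&\le\sqrt{S\Tr(Y\Gamma_u)}\le\sqrt{S(1+\zeta)}.
\end{align*}
We apply the lemma with $s_1=s_2=s_3=\eta s$ and $s_4=(1-3\eta)s$. It gives an update that keeps the weights nonnegative, removes at least one atom, and satisfies
\begin{equation}
\label{eq:stepE}
\|E\|_F^2\le\frac{M^2}{\eta^2s^2},\qquad
\|ZE\|_F^2\le\frac{M\alpha^2(1+\alpha)}{\eta^2s^2},
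\end{equation}
\begin{equation}
\label{eq:stepQ}
\|Q\|_F^2\le B,\qquad\Tr(YQ^*Q)\le\frac{\beta_1^2S}{s^2}.
\end{equation}
We repeat this until at most $d+k^2+4+r$ atoms remain. The values of $s$ that occur are distinct integers larger than $r$. Summing over the steps therefore gives
\begin{equation}
\label{eq:sums}
\sum s^{-2}\le\frac1r\qquad\text{and}\qquad\sum s^{-4}\le\frac1{3r^3}.
\end{equation}

\emph{The bounds \eqref{eq:inv} persist.} By \eqref{eq:constraints}, each step increases $\|Z\|_F^2$ by $\|E\|_F^2$. Summing \eqref{eq:stepE} over the steps made so far gives $\|Z\|_F\le\alpha$. Again by \eqref{eq:constraints},
\begin{align*}
\Tr\big((Z+E)^4\big)-\Tr(Z^4)
&=4\Tr(Z^2E^2)+2\Tr(ZEZE)\\
&\qquad+4\Tr(ZE^3)+\Tr(E^4)\\
&\le8\|ZE\|_F^2+3\|E\|_F^4 .
\end{align*}
Here we used $|\Tr(ZEZE)|\le\|ZE\|_F^2$ and $2|\Tr(ZE^3)|\le\|ZE\|_F^2+\|E\|_F^4$. With \eqref{eq:stepE} and \eqref{eq:sums}, we obtain
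\[
\|Z\|^4\le\Tr(Z^4)\le\alpha^4\Big(\frac{8(1+\alpha)}{M}+\frac1r\Big).
\]
Since also $\|Z\|\le\|Z\|_F\le\alpha$, the new measure satisfies \eqref{eq:inv}.

\emph{The bound on $P$.} By the last equation of \eqref{eq:constraints}, each step replaces $P$ by $P+Q^*Q$. Consider the potential
\[
\Phi(P)=\frac1R\log\Tr(e^{RP})\ge\lambda_{\max}(P).
\]
We have $0\preccurlyeq RQ^*Q\preccurlyeq\vartheta\,\Id$ by \eqref{eq:stepQ}, and $e^x\le1+x/(1-\vartheta)$ for $0\le x\le\vartheta$. Hence \eqref{f:GT} gives
\[
\Phi(P+Q^*Q)-\Phi(P)\le\frac1R\log\Tr\big(Ye^{RQ^*Q}\big)\le\frac{\Tr(YQ^*Q)}{1-\vartheta}.
\]
By \eqref{eq:stepQ} and \eqref{eq:sums}, the final matrix $P$ satisfies
\[
\lambda_{\max}(P)\le\frac{\log k}{R}+\frac{\beta_1^2S}{(1-\vartheta)r}
\le\frac Sr\Big(\frac{\beta_2^2}{\vartheta}+\frac{\beta_1^2}{1-\vartheta}\Big)
=(\beta_1+\beta_2)^2\,\frac Sr .
\]
As $\Gamma_u+X^*X=J_u+P$ and $J_u\preccurlyeq\Id$, the proof is complete.
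\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $n\ge m^2+1$, fact \eqref{f:R} gives a measure with at most $n$ atoms, $G=I$ and $\Tr(\Gamma)=\Tr(J)$. It satisfies $\lambda_{\max}(\Gamma)\le M\lambda_{\max}(J)$. This settles the case $M=1$. With $C_t$ large enough, it also settles the general bound for all $q$ below any given constant depending on $t$.

Now let $M>1$. By Lemma~\ref{lem:finite}, which does not increase the effective dimension, we may assume that $\mu$ is finitely supported. The arbitrarily small loss is absorbed by increasing $C_t$, or by the room left in the constant $18$ below. After scaling $b$ and choosing an orthonormal basis in the span of its values, we have
\[
J=\mathrm{diag}(\lambda_1,\dots,\lambda_L),\qquad1=\lambda_1\ge\dots\ge\lambda_L>0,\qquad\sum_l\lambda_l\le M.
\]
We split $b=(u,v)$, where $u$ consists of the first $k$ components. The part $v$ may be empty.

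\medskip
\emph{The explicit bound.} Let $q\ge400M^2$, and let $k\le4M$ be the number of eigenvalues larger than $1/4$. Apply Proposition~\ref{prop:elim} to the $d=m^2$ real functions in $aa^*$, with
\[
r=q-k^2-4\ge0.95\,q,\qquad\eta=\frac16,\qquad g=\frac{v}{\sqrt{0.44}},\qquad S=\frac{M-1}{0.44}.
\]
Then $\zeta\le\alpha\le6/\sqrt{380}<0.31$, and so $\Gamma_v\preccurlyeq0.56\,\Id$. Moreover, $\beta_1\le2\sqrt{1.31}$ and $\beta_2\le\alpha\sqrt{\log(8M)/M}\le0.31\sqrt{\log8}$, whence $(\beta_1+\beta_2)^2\le7.5$. By \eqref{f:Schur} with $\Lambda=0.44\,\Id$,
\[
\lambda_{\max}(\Gamma)\le1+\frac{7.5}{0.44\cdot0.95}\cdot\frac{M-1}{q}\le1+17.95\,\frac{M-1}{q}.
\]

\emph{The general bound.} Let $q\ge tM^2$ be large in terms of $t$, and put $\eta=q^{-1/32}$. The constants in $O(\cdot)$ depend only on $t$. Let $k$ be the number of eigenvalues larger than $1-\eta$, and put
\[
T=\min\{M-1,\ M-(1-\eta)k\}>0 .
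\]
Then $\sum_{l>k}\lambda_l\le T$ and $k+T\le M/(1-\eta)$. Since $M^2\le q/t$, it follows that
\[
q':=(1-2\eta)q-k^2-2kT\ge(1-O(\eta))\,(q-M^2+T^2)>0 .
\]
Define $\eps=T/q'$ and $\gamma_t=t/(2\sqrt{t-1})\ge1$. We claim that
\begin{equation}
\label{eq:eps}
\eps\le(\gamma_t+O(\eta))\,\frac{M-1}{q}.
\end{equation}
If $M\le1/\eta$, this follows from $T\le M-1$ and $M^2\le\eta q$. Otherwise we have $M\le(M-1)/(1-\eta)$. With $z=T/M\le1$, the claim then follows from
\[
q-M^2+T^2\ge q\,\frac{t-1+z^2}{t}\ge\frac{qz}{\gamma_t}=\frac{qT}{\gamma_tM}.
\]

It remains to achieve $\lambda_{\max}(\Gamma)\le1+(1+O(\eta))\eps$. Call an index $l>k$ \emph{heavy} if $\lambda_l/(1-\lambda_l)>2k\eps$, and \emph{light} otherwise. Let $k'$ be the number of heavy indices. We will keep the heavy rows of $\Gamma_{vu}$ equal to zero, at the price of $2k$ real equations each. A minimum is at most a convex combination, so
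\[
\min\Big\{2k,\ \frac{\lambda_l}{\eps(1-\lambda_l)}\Big\}\le2k\lambda_l+\frac{\lambda_l}{\eps},\qquad l>k.
\]
Summation over $l>k$ gives
\[
2kk'+\frac1\eps\sum_{l\ \rm light}\frac{\lambda_l}{1-\lambda_l}\le2kT+q'=(1-2\eta)q-k^2 .
\]
As $\eta q\ge4$, the integer $r=q-k^2-2kk'-4$ therefore satisfies
\begin{equation}
\label{eq:r}
r\ge\eta q\qquad\text{and}\qquad\sum_{l\ \rm light}\frac{\lambda_l}{1-\lambda_l}\le\eps r .
\end{equation}

Put $\Lambda=(1-\eta)(\Id-J_v)$. Let $g$ be $\Lambda^{-1/2}v$ with its heavy components replaced by zero. Then $\int gu^*d\mu=0$, and by \eqref{eq:r} we may take $S=\eps r/(1-\eta)$. Apply Proposition~\ref{prop:elim} to the $d=m^2+2kk'$ real functions that make up $aa^*$ and the rows $b_lu^*$ with $l$ heavy. The resulting measure has at most $m^2+q=n$ atoms and satisfies $G=I$. The heavy rows of $\Gamma_{vu}$ vanish, so $X=\Lambda^{-1/2}\Gamma_{vu}$.

From $r\ge\eta q$ and $M\le\sqrt q$ we get $\alpha\le\eta^{-3/2}M/\sqrt q\le\eta^{-3/2}$. For large $q$, this yields
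\[
\zeta^4\le17\,\eta^{-15/2}q^{-1/2}=17\,\eta^{17/2}\le\eta^8 .
\]
Since $\Id-J_v\succcurlyeq\eta\,\Id$, it follows that
\[
\Gamma_v\preccurlyeq J_v+\eta^2\,\Id\preccurlyeq\Id-\Lambda .
\]
Also, $\beta_1=1+O(\eta)$ and $\beta_2\le\eta^{-3/2}q^{-1/4}\sqrt{\log q}=O(\eta)$. By \eqref{f:Schur},
\[
\lambda_{\max}(\Gamma)\le1+(\beta_1+\beta_2)^2\,\frac{\eps}{1-\eta}=1+(1+O(\eta))\,\eps .
\]
Together with \eqref{eq:eps}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The upper bounds in a) and b) follow from Theorem~\ref{thm:main} with $t=2$ and $t=1+\delta$, respectively, since in both cases $q\ge\delta n/(1+\delta)$. The upper bound in c) follows from Proposition~\ref{prop:CDKU}. For the lower bounds, we combine two constructions.

\begin{example}
\label{ex:noise}
Let $\mu$ be the uniform distribution on $\{1,\dots,L\}$, let $a=1$, and let $b=(u,v)$ with $u=1$ and $v(x)=\sqrt{M-1}\,e_x\in\C^L$. Then $\Tr(J)=M$ and $\lambda_{\max}(J)\ge1$. As $L\to\infty$, the blocks $J_v$ and $J_{vu}$ tend to zero in norm, so $\lambda_{\max}(J)\to1$.

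A measure with at most $n$ atoms and $G\ge1$ has $\Gamma_u=\sum_iw_i\ge1$ and
\[
|\Gamma_{vu}|^2=(M-1)\sum_iw_i^2\ge\frac{M-1}{n}\,\Gamma_u^2 .
\]
Using \eqref{f:low} and letting $L\to\infty$, we obtain for all $m$, $M$ and $n$ that
\begin{equation}
\label{eq:noise}
\kappa_n(m,M)\ge1+\frac{M-1}{n}.
\end{equation}
The same computation gives $\|\Gamma-J\|\ge\sqrt{(M-1)/n}-o(1)$ as $L\to\infty$.
\end{example}

This proves part~b). The second construction uses the vectors $e_j+e_l$ and $e_j+\mathrm ie_l$, which serve in \cite{Bar} to show that exact discretization needs $m^2$ points. We make that obstruction quantitative by a volume argument.

\begin{lemma}
\label{lem:hard}
There is an absolute constant $c>0$ with the following property. For all integers $h\ge2$ and $p\ge1$ and all $0<\rho<1$, there is an orthonormal family $f$ of $ph$ functions on a finite set for which the following holds. Put $\phi=|f|/\sqrt{ph}$, so that $\|\phi\|_2=1$. Let $\nu$ have at most $(1-\rho)\,ph(h-1)$ atoms, and let $F=\int ff^*d\nu$. If
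\[
F\succcurlyeq\Id\ \text{ and }\int\phi^2d\nu\le\kappa,
\qquad\text{or}\qquad
\int\phi^2d\nu\ge1\ \text{ and }\ F\preccurlyeq\kappa\,\Id,
\]
then $\kappa\ge1+c\rho^3/\sqrt h$.
\end{lemma}

\begin{proof}
The letters $c$ and $C$ denote absolute constants that may change from line to line. Since $\Tr(F)=ph\int\phi^2d\nu$, either assumption implies $\|F-\Id\|_{S_1}\le2ph(\kappa-1)$. It thus suffices to find $f$ such that every $\nu$ as above satisfies
\begin{equation}
\label{eq:trace-norm}
\|F-\Id\|_{S_1}\ge c\rho^3p\sqrt h .
\end{equation}

First let $p=1$. The domain consists of the $N=h(h-1)$ ordered pairs of distinct indices in $\{1,\dots,h\}$. For $j<l$, put $z_{jl}=e_j+e_l$ and $z_{lj}=e_j+\mathrm ie_l$. For $y\in\R^N$ and $R>0$, define
\[
\mathcal A(y)=\sum_{j\ne l}y_{jl}\,z_{jl}z_{jl}^*\qquad\text{and}\qquad
\mathcal K=\{y\in\R^N:\|\mathcal A(y)\|_{S_1}\le R\}.
\]
For $j<l$, the $(l,j)$ entry of $\mathcal A(y)$ is $y_{jl}+\mathrm iy_{lj}$. In particular, $\mathcal K$ is a symmetric convex body. Let $\xi\in\R^N$ be standard Gaussian, and let $W$ be the matrix in \eqref{f:W} with $W_{lj}=\xi_{jl}+\mathrm i\xi_{lj}$. Then $2\langle\xi,y\rangle=\Tr(W\mathcal A(y))$, and so
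\[
\E\sup_{y\in\mathcal K}\langle\xi,y\rangle\le CR\sqrt h .
\]
By Jensen's inequality, the same bound holds for every coordinate projection of $\mathcal K$. By \eqref{f:U}, each projection onto $s=\lceil\rho N\rceil$ coordinates has volume at most $(CR\sqrt h/s)^s$.

Call $\mu\in[1,2]^N$ \emph{easy} if $w-\mu\in\mathcal K$ for some $w$ with at least $s$ zero entries. In that case, some $s$ coordinates of $\mu$ form a point of the corresponding projection of $\mathcal K$. The easy vectors therefore have volume at most
\[
\binom Ns\Big(\frac{CR\sqrt h}{s}\Big)^s\le\Big(\frac{eCR\sqrt h}{\rho^2N}\Big)^s.
\]
This is less than $1$ for $R=c\rho^2h^{3/2}$. Choose a vector $\mu$ that is not easy, and regard it as a measure.

The vectors $z_{jl}$ span $\C^h$ and satisfy $z_{jl}z_{jl}^*\preccurlyeq2(e_je_j^*+e_le_l^*)$. Hence $0\prec\mathcal A(\mu)\preccurlyeq8h\,\Id$, and $f=\mathcal A(\mu)^{-1/2}z$ is an orthonormal family. A measure with at most $(1-\rho)N$ atoms has a weight vector $w$ with at least $s$ zero entries. Therefore,
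\[
\|F-\Id\|_{S_1}\ge\frac{\|\mathcal A(w-\mu)\|_{S_1}}{8h}\ge c\rho^2\sqrt h .
\]

For general $p$, take $p$ disjoint copies of this example with parameter $\rho/2$, and extend all functions by zero. At most $p(1-\rho)/(1-\rho/2)\le p(1-\rho/2)$ copies contain more than $(1-\rho/2)N$ atoms. The matrix $F$ is block diagonal, and summing over the remaining copies gives \eqref{eq:trace-norm}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}\,a)]
We have $q=n-m^2\to\infty$, $m^2\le q/\delta$ and $M^2\le q$. For $m\le2$, the claim follows from \eqref{eq:noise}. For $m\ge3$, take $f$ and $\phi$ from Lemma~\ref{lem:hard} with $p=1$, $h=m-1$ and $\rho=q^{-1/20}$, and call their domain $D_1$. Let $D_2=\{1,\dots,L\}$ carry the uniform distribution. On the disjoint union, define
\begin{align*}
a&=(f,0),&b&=(\sqrt\rho\,\phi,\ 0)&&\text{on }D_1,\\
a&=(0,1),&b(x)&=\big(\sqrt{1-\rho},\ \sqrt{M-1}\,e_x\big)&&\text{on }D_2.
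\end{align*}
The family $a$ is orthonormal. As in Example~\ref{ex:noise}, $\Tr(J)=M$ and $1\le\lambda_{\max}(J)\to1$ as $L\to\infty$.

Let $\nu$ have at most $n$ atoms and satisfy $G\succcurlyeq\Id$. Then $F\succcurlyeq\Id$ and $\nu(D_2)\ge1$. For the first component $u$ of $b$, this gives
\[
\Gamma_u=\rho\int_{D_1}\phi^2\,d\nu+(1-\rho)\,\nu(D_2)\ge1 .
\]
If $D_1$ contains at most $(1-\rho)h(h-1)$ atoms, then Lemma~\ref{lem:hard} shows that, for large $q$,
\[
\lambda_{\max}(\Gamma)-1\ge\Gamma_u-1\ge\frac{c\rho^4}{\sqrt m}\ge c\,\delta^{1/4}q^{-9/20}\ge q^{-1/2}\ge\frac{M-1}{q}.
\]
Otherwise, $D_2$ contains at most $n'=q+3m+\rho m^2=(1+o(1))q$ atoms, and so
\[
|\Gamma_{vu}|^2\ge\omega:=\frac{(1-\rho)(M-1)}{n'} .
\]
Since $\omega\le1$, the function $x\mapsto x+\omega/x$ increases on $[1,\infty)$. By \eqref{f:low}, $\lambda_{\max}(\Gamma)\ge1+\omega$. Neither bound depends on $L$, and we let $L\to\infty$.
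\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}\,c)]
Put $\ell=\max\{m,\lfloor M\rfloor\}$, so that $m+M\le3\ell$. If $n\le\ell$, then $2m\le n\le M$, and \eqref{eq:noise} gives the claim. For $n>\ell$, it suffices to bound $\kappa_n(m,M)-1$ from below by a multiple of $\sqrt{\ell/n}$.

Suppose that $\ell<n\le\ell^2/8$. Take
\[
h=\lceil4n/\ell\rceil+1\le\min\{\ell,\ 6n/\ell\},\qquad p=\lfloor\ell/h\rfloor,\qquad\rho=\tfrac12 .
\]
Then $\ell/2\le ph\le\ell$ and $ph(h-1)\ge2n$. We use Lemma~\ref{lem:hard} with $(a,b)=(f,\phi)$ if $\ell=m$, and with $(a,b)=(\phi,f)$ otherwise. In both cases,
\[
\kappa_n(m,M)-1\ge\frac{c}{8\sqrt h}\ge\frac c8\sqrt{\frac{\ell}{6n}} .
\]

Finally, suppose that $n>\ell^2/8$. Put $h_1=m-1$, $h_2=\lfloor M\rfloor-1$ and $N_j=h_j(h_j-1)$. Since $m+M\ge20/\delta$,
\[
N_1+N_2\ge m^2+M^2-5(m+M)\ge\Big(1-\frac\delta2\Big)(m^2+M^2).
\]
Hence $n\le(1-\delta/2)(N_1+N_2)$. Form the disjoint union of two examples from Lemma~\ref{lem:hard} with $p=1$ and $\rho=\delta/2$. The first has $h=h_1$ and $(a,b)=(f,\phi)$, and the second has $h=h_2$ and $(a,b)=(\phi,f)$. An example with $h_j<2$, and hence $N_j=0$, is omitted. Extending all functions by zero and joining the families, we obtain orthonormal families $a$ and $b$ with at most $m$ and $M$ members.

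For any measure with at most $n$ atoms, one of the examples present contains at most $(1-\delta/2)N_j$ of them. Lemma~\ref{lem:hard} then gives
\[
\kappa_n(m,M)-1\ge\frac{c\,\delta^3}{8\sqrt\ell}\ge\frac{c\,\delta^3}{8}\sqrt{\frac{\ell}{8n}} .\qedhere
\]
\end{proof}

\section{Construction of points and weights}
\label{sec:construction}

Suppose that $\mu$ has $N$ atoms and $b$ has $L$ components. The proof of Theorem~\ref{thm:main} is then the following deterministic procedure.

\begin{enumerate}[1.]
\item Diagonalize $J$, choose $u$, $g$, $r$, $\eta$ and the functions to be integrated exactly as in the proof, and set $\nu=\mu$.
\item If $\nu$ has at most $n$ atoms, return it.
\item Compute $X$, $Y$ and $Z$, a basis of the space $V$, and the matrix of the quadratic form $[\,\cdot\,]^2$ of Lemma~\ref{lem:remove}.
\item Find the update $y$ by orthogonalization, as in the proof of that lemma. Add it to the weights, delete the points of weight zero, and go to step~2.
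\end{enumerate}

In the cases settled by \eqref{f:R} at the start of the proof, ordinary Carath\'eodory elimination is used instead. There are at most $N$ iterations. In exact real arithmetic, each one needs one matrix exponential of order $k$ and a number of further operations that is polynomial in $N$, $m$ and $L$. For a general measure, one must first find the finite measure of Lemma~\ref{lem:finite}, for which we have only proved existence.

\begin{thebibliography}{99}

\bibitem{Bar} F.~Bartel, Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities, arXiv:2608.25886, 2026.

\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{Bha} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BDM} C.~Boutsidis, P.~Drineas and M.~Magdon-Ismail, Near-optimal column-based matrix reconstruction, \emph{SIAM J. Comput.} 43 (2014), 687--717.

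\bibitem{CDKU} A.~Chkifa, M.~Dolbeault, D.~Krieg and M.~Ullrich, Constructive discretization and approximation in reproducing kernel Hilbert spaces, arXiv:2602.18719, 2026.

\bibitem{Fri} O.~Friedland, Variational sparsification, functional Helly theorems, and distance to the cube, arXiv:2610.36917, 2026.

\bibitem{HS} B.~Hassibi and D.~G. Stork, Second order derivatives for network pruning: Optimal Brain Surgeon, \emph{Advances in Neural Information Processing Systems} 5, 1993.

\bibitem{HOL} S.~Hayakawa, H.~Oberhauser and T.~Lyons, Positively weighted kernel quadrature via subsampling, \emph{Advances in Neural Information Processing Systems} 35, 2022.

\bibitem{JRT} A.~Jambulapati, V.~Reis and K.~Tian, Linear-sized sparsifiers via near-linear time discrepancy theory, arXiv:2305.08434, 2023.

\bibitem{LWZ} L.~C. Lau, R.~Wang and H.~Zhou, Spectral sparsification by deterministic discrepancy walk, arXiv:2408.06146, 2024.

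\bibitem{NST} A.~Nikolov, M.~Singh and U.~Tantipongpipat, Proportional volume sampling and approximation algorithms for A-optimal design, \emph{Math. Oper. Res.} 47 (2022), 847--877.

\bibitem{Pis} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{Sch} K.~Schm\"udgen, \emph{The Moment Problem}, Springer, 2017.

\bibitem{Slo} I.~H. Sloan, Polynomial interpolation and hyperinterpolation over general regions, \emph{J. Approx. Theory} 83 (1995), 238--254.

\bibitem{ST} N.~Srivastava and L.~Trevisan, An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification, arXiv:1707.06364, 2017.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{WX} A.~Wigderson and D.~Xiao, Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications, \emph{Theory Comput.} 4 (2008), 53--76.

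\end{thebibliography}

\end{document}
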